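# S-HONOR: Screened Hybrid Optimization for NOn-convex Regularized problems with Dimension-Free Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex penalties are standard tools in sparse learning, and the HONOR algorithm of Gong and Ye handles them with the guarantee that its limit points are Clarke critical. However, that guarantee has no rate, and the best dimension-free bound known for this class is $O(\epsilon^{-2})$ full gradients for an $\epsilon$-critical point. In this paper, we give a screened variant, S-HONOR, which keeps the guarantee and lowers the cost. It exploits the fact that the penalty makes the problem locally low-dimensional. There are three contributions: (1) Under the assumptions of HONOR, the pseudo-gradients tend to zero and $O(1/\epsilon)$ full gradients suffice. Every other step involves a number of coordinates that is independent of the dimension and of $\epsilon$. In high dimension, the total number of partial derivatives is optimal among zero-respecting algorithms. (2) If the loss has a Lipschitz $p$-th derivative, $O(\epsilon^{-(p+1)/p})$ gradient evaluations suffice in total, with no dependence on the dimension. The exponent $3/2$ for $p=2$ is below the exponent $7/4$ that is optimal without a penalty. (3) If the loss is convex, $O(1)+\log_2(1/\epsilon)$ full gradients suffice, although the problem remains non-convex.

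## 1 Introduction

Penalties such as SCAD [11], MCP [23] and LSP [7] reduce the bias of the $\ell_1$ norm, but they make the objective both non-convex and non-smooth. Gong and Ye [12] proposed HONOR for such objectives. It combines an orthant-wise Quasi-Newton (QN) step [2] with a proximal Gradient Descent (GD) step [13]. Their main theorem states that the iterates have a limit point and that all limit points are Clarke critical, provided the QN matrices are uniformly bounded and uniformly positive definite.

Later work gives stronger guarantees. Proximal quasi-Newton methods converge as a whole sequence under the Kurdyka–Łojasiewicz (KL) property [21] and have complexity $O(\epsilon^{-2})$ [3], with a full gradient at each successful step. For the $\ell_1$ penalty and a Lipschitz Hessian, Zhu [26] needs $\tilde O(\epsilon^{-7/4})$ gradients and Hessian-vector products, under a relaxed notion of criticality. The rate $O(\epsilon^{-(p+1)/p})$ is available for smooth problems when $p$ derivatives can be evaluated [5]. Finite differences can replace those derivatives, but the dimension $n$ then enters, as in the bounds $O(n^{1/2}\epsilon^{-3/2})$ [9, 10] and, for smooth problems, $\tilde O(n^{1/3}\epsilon^{-3/2})$ [1, 16]. In [16], $n$ can be reduced if a sparsity pattern of the Hessian is known. For general smooth objectives, dimension-free gradient methods cannot beat $\epsilon^{-7/4}$ with a Lipschitz Hessian, or $\epsilon^{-5/3}$ with more smoothness [24]. Working set methods for non-convex penalties [4, 18] avoid most full gradients in practice, but their analyses do not improve these worst-case exponents.

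In this paper, we show that the penalty itself improves the exponents. S-HONOR computes one full gradient, keeps the coordinates that are nonzero or close to activation, and optimizes over them. Only boundedly many coordinates qualify, without any restricted eigenvalue or strict complementarity condition. A discarded coordinate matters again only after the iterate has moved a fixed distance, and our line search turns that distance into a decrease of order $\epsilon$. Because few coordinates are kept, higher derivatives can be estimated on them at a dimension-free cost. To our knowledge, this gives the first dimension-free gradient complexity below $\epsilon^{-2}$ for the whole class, and the first of order $\epsilon^{-3/2}$ even for the $\ell_1$ penalty.

## 2 Non-convex Sparse Learning

We study

$$\min_{x\in\mathbb R^n}\{f(x)=l(x)+r(x)\}\tag{1}$$

under the two assumptions of [12]:

(A1) $l$ is coercive and $\nabla l$ is $L$-Lipschitz.

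(A2) $r(x)=\sum_i\rho(|x_i|)$, where $\rho$ is concave, non-decreasing and $C^1$ on $[0,\infty)$, with $\rho(0)=0$ and $\lambda:=\rho'(0)>0$.

The algorithm has an order $p\ge1$. Only for $p\ge2$ do we add:

(A3) $l$ is $C^p$, and its $p$-th derivative is $M$-Lipschitz in the operator norm, with $M>0$.

For a starting point $x^0$, put $\Delta=f(x^0)-\inf f$ and

$$D=f(x^0)-\inf l,\qquad \mu=\inf_{t\ge0}\Big\{\rho(t)+\frac{\rho'(t)^2}{2L}\Big\},\qquad s=|\mathrm{supp}\,x^0|+\frac{6D+\lambda^2/L}{\mu}.\tag{2}$$

The number $s$ will take the place of the dimension. For the default $x^0=0$, it does not involve $n$.

**Remark 1** *We have $0<\mu\le\lambda^2/(2L)$. Positivity holds because $\rho'\ge\lambda/2$ on some interval $[0,t_0]$ and $\rho\ge\lambda t_0/2$ beyond it. If $\rho'$ is $\kappa$-Lipschitz, then $\rho+\rho'^2/(2\max(L,\kappa))$ is non-decreasing. Hence $\mu\ge\lambda^2/(2\max(L,\kappa))$, and $s=O(\max(L,\kappa)D/\lambda^2)$ when $x^0=0$ and $LD\ge\lambda^2$.*

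The usual penalties have Lipschitz derivatives:

- LSP, scaled as $\rho(t)=\lambda\theta\log(1+t/\theta)$: $\kappa=\lambda/\theta$.
- SCAD, with $\rho'(t)=\min\{\lambda,(\theta\lambda-t)_+/(\theta-1)\}$: $\kappa=1/(\theta-1)$.
- MCP, with $\rho'(t)=(\lambda-t/\theta)_+$: $\kappa=1/\theta$.

With a small ridge term, least squares and logistic losses satisfy (A1), and (A3) for every $p$.

Let $\sigma$ be the sign function. Put $I(t)=\{\sigma(t)\rho'(|t|)\}$ for $t\ne0$ and $I(0)=[-\lambda,\lambda]$. By [12, Proposition 5 and Eq. (22)], the Clarke subdifferential is $\partial^of(x)=\nabla l(x)+\prod_iI(x_i)$, and its element of least norm is the pseudo-gradient $\diamond f(x)$. We call $x$ *$\epsilon$-critical* if $\|\diamond f(x)\|\le\epsilon$.

For an index set $W$, let $\mathbb R^W$ be the vectors supported in $W$. A subscript $W$ denotes restriction to these coordinates. For $y,g\in\mathbb R^W$, define

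$$\mathrm{res}(y,g)=\mathrm{dist}\Big(-g,\prod_{i\in W}I(y_i)\Big),\qquad\text{so that}\quad \mathrm{res}(y,\nabla_Wl(y))=\|\diamond_Wf(y)\|.$$

This function is $1$-Lipschitz in $g$. Since $I$ is bounded and has a closed graph, $\mathrm{res}(\cdot,g)$ and $\|\diamond f(\cdot)\|$ are lower semicontinuous.

## 3 Proposed Optimization Algorithm: S-HONOR

A zero coordinate satisfies its optimality condition as long as $|\nabla_il|\le\lambda$. This suggests ignoring zero coordinates that satisfy it with a margin. Round $k$ begins with a *scan*, meaning one evaluation of the full gradient at $x^k$. With $v^k=-\diamond f(x^k)$, set

$$\tau_k=\tfrac12\min\{\lambda,\|v^0\|,\dots,\|v^k\|\},\qquad W^k=\mathrm{supp}\,x^k\cup\{i:|\nabla_il(x^k)|>\lambda/2\}.\tag{3}$$

The rest of the round takes place in $\mathbb R^W$. We write $W=W^k$, $d=|W|$ and $\tau=\tau_k$.

**GD-step.** Given $y$ and an estimate $g$ of $\nabla_Wl(y)$, let

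$$y(\alpha)\in\arg\min_{z\in\mathbb R^W}\Big\{g^T(z-y)+\frac{\|z-y\|^2}{2\alpha}+r(z)\Big\}.\tag{4}$$

We try $\alpha=\alpha_0,\alpha_0/2,\dots$ and accept the first value for which both

$$\|y(\alpha)-y\|\ge\alpha\tau/4,\tag{5}$$

$$f(y(\alpha))\le f(y)-\|y(\alpha)-y\|^2/(8\alpha).\tag{6}$$

Condition (6) is tested only when (5) holds.

**QN-step (order $p=1$).** Here $g=\nabla_Wl(y)$ is exact. As in [2, 12], let $\pi(a;b)$ set to zero the entries of $a$ whose signs differ from those of $b$. Let $v=-\diamond_Wf(y)$, and let $\xi_i=\sigma(y_i)$ if $y_i\ne0$ and $\xi_i=\sigma(v_i)$ otherwise. For any $d\times d$ matrix $H$, such as an L-BFGS matrix, the trial point $z=\pi(y+\pi(Hv;v);\xi)$ is accepted if

$$f(z)\le f(y)-\frac{\tau}{32}\max\{\|z-y\|,\alpha_0\tau/4\}.\tag{7}$$

**Predicted gradients (order $p\ge2$).** Here $g=P(y)$, where $P:\mathbb R^W\to\mathbb R^W$ is a polynomial of degree at most $p-1$. It is set to zero at the start of the round. Let $E=\nabla_Wl-P$ and

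$$h=\frac12\,d^{-(p-1)/2}\Big(\frac{\tau}{32M}\Big)^{1/p},\qquad t=\frac h{2p},\qquad \delta_iE(z)=\frac{E(z+te_i)-E(z)}t .$$

A *correction of order $j$ at $z$* adds $\frac1{j!}T_j[\,\cdot-z]^j$ to $P$. The symmetric tensor $T_j$ is given by $T_j[e_{i_1},\dots,e_{i_j}]=\delta_{i_1}\cdots\delta_{i_j}E(z)$, with $T_0=E(z)$.

We follow the polygonal path through the iterates of the round. At the point of arc length $mh$, for $m=0,1,\dots$, we go through $j=p-1,\dots,0$ and apply the correction of order $j$ whenever $d^j$ divides $m$. For $p=2$, $P$ is an affine secant model, and a step costs one $d\times d$ matrix-vector product plus scalar proximal operations.

**Algorithm 1: S-HONOR**

```
1  Choose x^0, p ≥ 1 and α_0 > 0, with α_0 = 1/(2L) if p ≥ 2
2  for k = 0, 1, 2, ... do
3      Scan at x^k; if v^k = 0, return x^k
4      Form τ and W by (3); set y ← x^k and g ← ∇_W l(x^k)
5      if p ≥ 2, reset P and apply the corrections for m = 0
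6      while res(y, g) > 3τ/4 do
7          if p = 1, y ≠ x^k and (7) holds, then y ← z      (QN-step)
8          else y ← y(α), with α chosen by (5) and (6)       (GD-step)
9          if p = 1, then g ← ∇_W l(y)
10         else correct P along the new segment; g ← P(y)
11     x^{k+1} ← y
```

Order $1$ needs no problem constants. Orders $p\ge2$ need upper bounds $L$ and $M$. They need no function values, because (5) then implies (6) by Proposition 2.

**Remark 2** *Several ingredients are borrowed. The two steps are those of HONOR, with new acceptance tests. Selection with a margin is familiar from strong rules [19] and Blitz [14], and [18] observes that a violated optimality condition forces the iterate to move. Sparsity of iterates is proved in [22] under sparse eigenvalue conditions. The predictor builds on lazy derivative updates [9, 10]. Multi-rate and polynomial versions of these appear in [15, 25], and [16] controls stale curvature by path length. What we add is the control of path length and sparsity under (A1) and (A2) alone, and the complexity bounds that follow.*

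## 4 Convergence Analysis

Three propositions prepare the main theorem. The first bounds the size of the working sets (see Supplement A).

**Proposition 1** *Let $f(x)\le f(x^0)$ and $S=\mathrm{supp}\,x$. At most $4D/\mu$ indices satisfy $|\nabla_il(x)|>\lambda/2$. If also $\|\diamond_Sf(x)\|\le\lambda$, then $|S|\le(2D+\lambda^2/L)/\mu$.*

The second describes the line search (see Supplement B). Put $\bar\alpha=\min\{\alpha_0,1/(4L)\}$.

**Proposition 2** *Let $e=\|g-\nabla_Wl(y)\|\le\tau/32$ and $\mathrm{res}(y,g)>3\tau/4$. Then (5) implies (6) whenever $\alpha\le1/(2L)$, and the line search ends. For the accepted $\alpha$ and $G=\|y(\alpha)-y\|/\alpha$:*

*(i) $\|\diamond_Wf(y(\alpha))\|\le(1+\alpha L)G+e$;*

*(ii) either $\alpha\ge\bar\alpha$ or $G<\tau/2$.*

The third gives the accuracy and cost of the predictor (see Supplement C).

**Proposition 3** *Under (A3), along any polygonal path of length $\Lambda$, the prediction error at the current point is at most $\tau/32$. The corrections use at most $p^2(d^{p-1}+\Lambda/h)$ evaluations of $\nabla_Wl$.*

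We can now state the main result.

**Theorem 1** *Assume (A1) and (A2), and (A3) if $p\ge2$. For $0<\epsilon\le\lambda$, let $K$ be the first index for which $x^K$ is $\epsilon$-critical.*

*(a) Either S-HONOR stops at a Clarke critical point, or $\{x^k\}$ is bounded and $\diamond f(x^k)\to0$. In the latter case, limit points exist and are all Clarke critical, and the whole sequence converges if $f$ has the KL property.*

*(b) Every working set has at most $s$ elements, and*

$$K\le1+\log_2\frac\lambda\epsilon+\frac{128L\Delta}{\lambda\epsilon}.$$

*Reaching and certifying $x^K$ takes $K+1$ scans and at most $K+512\Delta/(\bar\alpha\epsilon^2)$ steps.*

*(c) For $p\ge2$, the total number of gradient evaluations up to that point, full or restricted, is at most*

$$(K+1)(1+p^2s^{p-1})+1024\,p^2\,s^{(p-1)/2}\,M^{1/p}\,\Delta\,\epsilon^{-(p+1)/p}.$$

**Proof** We first analyze one round. Coordinates outside $W$ have $v_i^k=0$, so the initial residual is $\|v^k\|\ge2\tau$ and at least one step is taken. The gradient error is zero if $p=1$, and at most $\tau/32$ otherwise by Proposition 3. Thus Proposition 2 applies to every GD-step.

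By (5), (6) and (7), each step lowers $f$ by at least $\tau/32$ times its length. Moreover, a QN-step, or a GD-step with $\alpha\ge\bar\alpha$, lowers $f$ by at least $\bar\alpha\tau^2/128$.

After a GD-step with $\alpha<\bar\alpha$, Proposition 2 gives $\|\diamond_Wf\|\le\frac54\cdot\frac\tau2+\frac\tau{32}$. The next tested residual is then at most $22\tau/32<3\tau/4$, and the round ends.

Since $f$ is bounded below, every round is finite. Let $\Delta_k=f(x^k)-f(x^{k+1})>0$, so that $\sum_k\Delta_k\le\Delta$. The path length $\Lambda_k$ and the number of steps $N_k$ of round $k$ satisfy

$$\Lambda_k\le\frac{32\Delta_k}{\tau_k},\qquad N_k\le1+\frac{128\Delta_k}{\bar\alpha\tau_k^2},\qquad\|\diamond_{W^k}f(x^{k+1})\|\le\tau_k.\tag{8}$$

*Part (b).* The last inequality in (8) and Proposition 1 give $|W^k|\le s$.

Call round $k$ *successful* if $\|v^{k+1}\|\le\tau_k$. In that case $\tau_{k+1}\le\tau_k/2$. For $k<K$ we have $\epsilon/2\le\tau_k\le\lambda/2$, so at most $1+\log_2(\lambda/\epsilon)$ of these rounds are successful.

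If round $k$ is unsuccessful, (8) shows that $v_i^{k+1}\ne0$ for some $i\notin W^k$. As $x_i^{k+1}=0$, we get

$$|\nabla_il(x^{k+1})|>\lambda,\qquad|\nabla_il(x^k)|\le\lambda/2.\tag{9}$$

Hence $\Lambda_k>\lambda/(2L)$, and by (8),

$$\Delta_k>\lambda\tau_k/(64L).\tag{10}$$

So at most $128L\Delta/(\lambda\epsilon)$ rounds with $k<K$ are unsuccessful. This bounds $K$, and summing $N_k$ bounds the number of steps.

*Part (c).* For $k<K$, inequality (8) and $64^{1/p}\le8$ give

$$\frac{\Lambda_k}h\le\frac{64\Delta_k}\epsilon\cdot2s^{(p-1)/2}\Big(\frac{64M}\epsilon\Big)^{1/p}\le1024\,s^{(p-1)/2}M^{1/p}\Delta_k\,\epsilon^{-(p+1)/p}.$$

Sum the cost in Proposition 3 over the rounds and add the scans.

*Part (a).* Suppose the algorithm does not stop. The iterates are bounded because $f$ is coercive, and $\tau_k\to0$ by (b).

The first step of round $k$ is a GD-step with $e=0$. Let $y^k$ be its result and $G_k$ its value of $G$. By Proposition 2(ii) and (6),

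$$G_k\le\max\{\tau_k/2,\sqrt{8\Delta_k/\bar\alpha}\}\to0.$$

Every point satisfies $|\nabla_il|\le\lambda+|\diamond_if|$. Apply this at $y^k$, and use Proposition 2(i) and $\|y^k-x^k\|\le\alpha_0G_k$, to get

$$|\nabla_il(x^k)|\le\lambda+(1+2\alpha_0L)G_k\qquad(i\in W^k).$$

The same bound holds outside $W^k$ by (3). Thus $|v_i^k|\le(1+2\alpha_0L)G_k$ whenever $x_i^k=0$. If $x_i^k\ne0$ and $k\ge1$, then $i\in W^{k-1}$, and $|v_i^k|\le\tau_{k-1}$ by (8). Therefore $v^k\to0$, and lower semicontinuity makes every limit point critical.

Now let $f$ have the KL property. It equals $\bar f=\lim f(x^k)$ on the compact set of limit points, and its limiting and Clarke subdifferentials coincide. The uniformized KL inequality [6, Lemma 6] gives a concave, increasing $\varphi\ge0$ with $\varphi'(f(x^k)-\bar f)\|v^k\|\ge1$ for all large $k$.

Let $k_1<k_2<\cdots$ be the indices with $\|v^k\|=2\tau_k$. There are infinitely many, and $\tau_k$ is constant for $k_j\le k<k_{j+1}$. With $a_j=f(x^{k_j})-\bar f$, inequality (8) and concavity give, for large $j$,

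$$\sum_{k_j\le k<k_{j+1}}\Lambda_k\le\frac{64(a_j-a_{j+1})}{\|v^{k_j}\|}\le64\big(\varphi(a_j)-\varphi(a_{j+1})\big).$$

The total path length is finite, so $\{x^k\}$ converges. $\square$

**Remark 3** *For $p=1$, part (a) gives the conclusion of [12, Theorem 1] for S-HONOR with no condition on the QN matrices. For $p=2$, $x^0=0$, $\kappa\le L$ and $LD\ge\lambda^2$, the leading term in (c) is $O(\Delta\sqrt{MLD}\,\lambda^{-1}\epsilon^{-3/2})$. This is consistent with the lower bounds of [24], because it grows as $\lambda\to0$. The gain is for a fixed penalty, large $n$ and small $\epsilon$. Part (c) counts gradients rather than arithmetic. In particular, we do not bound the number of halvings in the last line search of a round; those rejected by (5) do not evaluate the loss.*

For a convex loss, the number of unsuccessful rounds can be bounded independently of $\epsilon$. The reason is the following packing property (see Supplement D). Let $R>0$ bound $\|x\|$ on $\{f\le f(x^0)\}$, and put

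$$\tau_*=\min\Big\{\frac\lambda2,\frac{\lambda^2}{32LR}\Big\},\qquad U=\sqrt{2LD}+\lambda,\qquad\beta=\frac{\lambda^2}{64LRU\sqrt s}.$$

**Proposition 4** *Let $l$ be convex. Let $X$ be a set of points with $f(x)\le f(x^0)$ and $\|\diamond_{\mathrm{supp}\,x}f(x)\|\le\tau_*$. If their gradients $\nabla l(x)$ are pairwise more than $\lambda/2$ apart, then $|X|\le(1+2/\beta)^{4/\beta^2}$.*

**Theorem 2** *In the setting of Theorem 1, let $l$ be convex, and enlarge $W^k$ in (3) to include $W^{k-1}$. Then part (a) still holds, $|W^k|\le(k+1)s$, and*

$$K\le\log_2\frac\lambda\epsilon+1+\frac{64L\Delta}{\lambda\tau_*}+\Big(1+\frac2\beta\Big)^{4/\beta^2}.$$

**Proof** Larger working sets do not affect (8)–(10), the count of successful rounds, or the proof of (a). Each round adds at most $s$ indices. By (10), at most $64L\Delta/(\lambda\tau_*)$ unsuccessful rounds have $\tau_k>\tau_*$.

The index $i$ in (9) now lies outside every earlier working set. Hence $\|\nabla l(x^{k+1})-\nabla l(x^j)\|>\lambda/2$ for all $j\le k$. Proposition 4 therefore applies to the end points of the unsuccessful rounds with $\tau_k\le\tau_*$. $\square$

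The additive constant is very large. Its interest is that it depends on neither $n$ nor $\epsilon$.

## 5 Worst-Case Instances

In this section, we show that the cost in Theorem 1(b) is optimal for general losses in high dimension. Adapting [8], call an algorithm *zero-respecting* if its query points and its output are supported on coordinates for which it has already seen a nonzero partial derivative of $l$. At such points it may ask for any partial derivative, and function values are free. It may be randomized. Started at zero, HONOR, S-HONOR, proximal gradient descent and proximal coordinate descent all belong to this class.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $\rho$ satisfy (A2) with a $\kappa$-Lipschitz derivative, and let*

$$L\ge2\kappa,\qquad\epsilon\le c\lambda,\qquad D_0\ge\frac{\lambda^2}{cL},\qquad n\ge T_0:=\frac{LD_0}{\lambda\epsilon}.$$

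*Then some loss satisfying (A1) and $f(0)-\inf l\le D_0$ is hard in the following sense. After a uniformly random permutation of its coordinates, every zero-respecting algorithm evaluates at least $cnT_0$ partial derivatives in expectation before it can output an $\epsilon$-critical point.*

The proof is in Supplement E. In this regime, take $p=1$, $x^0=0$ and $\alpha_0\ge1/(4L)$. By Theorem 1(b) and Remark 1, the number of partial derivatives used by S-HONOR is

$$O(nT_0+sLD_0/\epsilon^2)=O(nT_0+T_0^2)=O(nT_0).$$

The zero-respecting complexity is thus $\Theta(nLD_0/(\lambda\epsilon))$, jointly in all five parameters. The standard bound for proximal gradient descent is larger by a factor $\lambda/\epsilon$.

## 6 Conclusions

In this paper, we strengthen the convergence theorem of HONOR by adding screening and a line search that ties decrease to distance. The resulting algorithm needs $O(1/\epsilon)$ full gradients under the original assumptions, and logarithmically many for convex losses. Under $p$-th order smoothness, it needs $O(\epsilon^{-(p+1)/p})$ gradients in total, in any dimension. These results are theoretical, and we report no experiments. We leave open the optimality of the bound in Theorem 1(c), and whether Theorem 3 extends beyond zero-respecting algorithms.

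# Supplementary Material

## A Proof of Proposition 1

A gradient step on $l$ with step size $1/L$ shows that $\|\nabla l(x)\|^2\le2L(l(x)-\inf l)\le2LD$. Hence at most $8LD/\lambda^2\le4D/\mu$ entries exceed $\lambda/2$ in absolute value.

For $i\in S$ we have $\rho'(|x_i|)=|\diamond_if(x)-\nabla_il(x)|$. By the definition of $\mu$,

$$\mu|S|\le r(x)+\frac1{2L}\sum_{i\in S}\rho'(|x_i|)^2\le r(x)+\frac{\|\nabla l(x)\|^2+\lambda^2}L\le r(x)+2(l(x)-\inf l)+\frac{\lambda^2}L.$$

Since $r\ge0$, the right side is at most $2D+\lambda^2/L$. $\square$

## B Proof of Proposition 2

For any $\alpha>0$, put $u=y(\alpha)-y$ and $G=\|u\|/\alpha$. The optimality condition of (4) gives

$$\mathrm{res}(y(\alpha),g)\le G.\tag{11}$$

Since $\|g-\nabla_Wl(y(\alpha))\|\le e+\alpha LG$, this proves (i).

Comparing $y(\alpha)$ with $y$ in (4) gives

$$g^Tu+\|u\|^2/(2\alpha)+r(y(\alpha))\le r(y).\tag{12}$$

Together with (A1), this yields

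$$f(y(\alpha))\le f(y)+e\|u\|-(1-\alpha L)\|u\|^2/(2\alpha).$$

Under (5) we have $e\le\|u\|/(8\alpha)$, so (6) follows when $\alpha\le1/(2L)$.

As $r$ is $\lambda\sqrt n$-Lipschitz, (12) gives $\|u\|\le2\alpha(\|g\|+\lambda\sqrt n)$. Thus $y(\alpha)\to y$ as $\alpha\to0$. By (11) and lower semicontinuity, $\liminf_{\alpha\to0}G>3\tau/4$. So (5) and (6) hold for all small $\alpha$, and the search ends.

If the accepted $\alpha$ is below $\bar\alpha$, then $2\alpha<1/(2L)$ was tried and rejected. It must have violated (5), so $\|y(2\alpha)-y\|<\alpha\tau/2$. Compare $y(\alpha)$ with $y(2\alpha)$ in each of their two problems (4) and add the inequalities:

$$\frac1{4\alpha}\big(\|y(\alpha)-y\|^2-\|y(2\alpha)-y\|^2\big)\le0.$$

Hence $G<\tau/2$, which proves (ii). $\square$

## C Proof of Proposition 3

Put $\eta_p=M$ and $\eta_j=2d^jh\,\eta_{j+1}$ for $j<p$. Then $\eta_0=M(2h)^pd^{p(p-1)/2}=\tau/32$. We prove by downward induction on $j\le p-1$ that, from the first correction of order $j$ onwards,

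$$\|\nabla^jE(z)\|\le\eta_j\quad\text{at the current point }z\text{ of the path}.\tag{13}$$

Since $P$ has degree at most $p-1$, the map $\nabla^{p-1}E$ is always $M$-Lipschitz. If $j<p-1$, Taylor's theorem, the induction hypothesis and $h\eta_{i+1}\le\eta_i/2$ give

$$\|\nabla^{j+1}E(z+u)\|\le\sum_{i=0}^{p-1-j}\eta_{j+1+i}\frac{h^i}{i!}\le2\eta_{j+1}\qquad(\|u\|\le h).$$

In both cases, $\nabla^jE$ is $2\eta_{j+1}$-Lipschitz within distance $h$ of $z$. This also holds at the first correction of order $j$, because higher orders are corrected first.

Each entry of $T_j$ is an average of the same entry of $\nabla^jE$ over points within $jt\le h/2$ of $z$. It therefore differs from that entry of $\nabla^jE(z)$ by a vector of norm at most $h\eta_{j+1}$. There are $d^j$ entries, and the correction subtracts $T_j$ from $\nabla^jE(z)$. Immediately afterwards,

$$\|\nabla^jE(z)\|\le d^{j/2}h\eta_{j+1}\le\eta_j/2.$$

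Corrections of other orders do not change $\nabla^jE$ at the point where they are made. Along the path, $\nabla^jE$ changes at rate at most $\eta_{j+1}$. The next correction of order $j$ comes after length $d^jh$, so the change until then is at most $\eta_j/2$. This proves (13), and $j=0$ gives the error bound.

A correction of order $j$ uses $\binom{d+j}j\le(j+1)d^j\le pd^j$ points and occurs at most $1+\Lambda/(d^jh)$ times. Summing over $j<p$ gives the cost. $\square$

## D Proof of Proposition 4

For $x\in X$, let $u=\nabla l(x)-\diamond_{\mathrm{supp}\,x}f(x)$. Then $\|u\|\le U$, and $u_ix_i=-\rho'(|x_i|)|x_i|\le0$ for all $i$. By Proposition 1, $x$ has at most $s$ nonzero entries.

Convexity and (A1) give the standard inequality

$$(\nabla l(x)-\nabla l(x'))^T(x-x')\ge\|\nabla l(x)-\nabla l(x')\|^2/L.$$

Hence, for distinct $x,x'\in X$,

$$(u-u')^T(x-x')>\frac{\lambda^2}{4L}-4\tau_*R\ge\frac{\lambda^2}{8L}.$$

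Round the entries of $x$ toward zero to multiples of $\beta R$, and those of $u$ toward zero to multiples of $\beta U$. Call the results $\hat x$ and $\hat u$. Rounding changes the inner product by at most

$$2\beta U\cdot2\sqrt sR+2U\cdot2\sqrt s\beta R=\lambda^2/(8L).$$

Therefore

$$(\hat u-\hat u')^T(\hat x-\hat x')>0.\tag{14}$$

The set $S(x)=\mathrm{supp}\,\hat x\cup\mathrm{supp}\,\hat u$ has at most $2/\beta^2$ elements. The labels $(\hat x_i,\hat u_i)$ lie in a common alphabet of size $V\le(1+2/\beta)^2$.

Suppose the labels of $x$ and $x'$ agreed on $S(x)\cap S(x')$. Each term in (14) would then be $0$, $\hat u_i\hat x_i$ or $\hat u_i'\hat x_i'$. All of these are non-positive, a contradiction.

We finish with a counting argument of Bollobás–Tuza type [20]. Give each index an independent uniform label. The events "the random labels agree with those of $x$ on $S(x)$" are pairwise disjoint, and each has probability at least $V^{-2/\beta^2}$. Thus $|X|\le V^{2/\beta^2}$. $\square$

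## E Proof of Theorem 3

We use the zero-chain and gating method of [8]. The chain in [8] leaves all visited coordinates nonzero, which Proposition 1 rules out here. We instead make a fixed amount of mass slide along each block, using a tilted version of the Motzkin–Straus quadratic form [17] of a path. We first treat $r=\|\cdot\|_1$.

### E.1 One block

Let $A$ be the $m\times m$ matrix with $A_{ij}=1$ for $|i-j|\le1$ and zero otherwise. Let $B_{ij}=(i+j)A_{ij}/(2m)$. Both matrices have norm at most $3$. Write $z=z_+-z_-$ for the positive and negative parts, and put

$$N(z)^2=z^TAz+8\|z_-\|^2.$$

Since $z_+^TAz_-\le2\|z_+\|\|z_-\|$, we have $N^2\ge\|z\|^2/2$. If $z\ge0$, then $N\ge\|z\|$.

Fix smooth functions $\Phi,\zeta,\chi$ on $[0,\infty)$, each constant on $[0,1/2]$, such that:

- $\Phi\ge1$ is non-decreasing, $\Phi'=5/4$ on $[1,50]$, and $\Phi'=0$ on $[51,\infty)$.
- $0\le\zeta\le9/8$, $\zeta=9/8$ on $[0,1]$, $\zeta=0$ on $[20,\infty)$, and $(t\zeta(t))'\ge-1/8$.
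- $\chi=-1$ on $[0,20]$, $\chi=1$ on $[21,51]$, and $\chi=0$ on $[52,\infty)$.

To obtain $t\zeta(t)$, smooth the two corners of the function that rises from $0$ with slope $9/8$ until $t=3/2$, falls with slope $-1/8$ until it vanishes at $t=15$, and then stays zero. Define

$$\psi(z)=\Phi(N)+\zeta(N)z_1+\delta\chi(N)z^TBz.$$

The factors $\Phi(N)$, $\zeta(N)$ and $\chi(N)$ are smooth functions of $N^2$, and $\psi$ is constant for $\|z\|\ge74$. On the ball of that radius, $N^2$, $z_1$ and $z^TBz$ have values, gradients and gradient Lipschitz constants bounded independently of $m$. The same therefore holds for $\psi$ on $\mathbb R^m$. Fix an absolute $\delta>0$ so that the last term of $\psi$ and its gradient have norm at most $0.01$.

For $z\ge0$ we have $\psi(z)>0$ and

$$\nabla\psi(z)=Qz+\zeta(N)e_1,\qquad Q=aA+2\delta\chi(N)B.\tag{15}$$

Here $a=[\Phi'(N)+\zeta'(N)z_1+\delta\chi'(N)z^TBz]/N$, with $a=0$ for $N\le1/2$. Thus $|Q_{ij}|\le C_1$ for an absolute constant $C_1$.

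We also have $\Phi'(N)+\zeta'(N)z_1\ge0$. Indeed, $\zeta'$ vanishes outside $[1,20]$, and on that interval $N\zeta'(N)\ge-5/4$ and $0\le z_1\le N$. Hence every entry of $\nabla\psi(z)$ is at least $-0.01$.

### E.2 The chain

Split the first $T=Jm$ coordinates into blocks $z^1,\dots,z^J$. Let $\Gamma$ be smooth and non-decreasing, equal to $0$ on $(-\infty,21]$ and to $1$ on $[50,\infty)$. Put

$$l_0(x)=-\psi(z^1)-\sum_{j=2}^J\Gamma(z_m^{j-1})\psi(z^j).$$

Each block occurs in at most two terms, so $\nabla l_0$ has an absolute Lipschitz constant $L_0\ge1$. Let

$$l_1(x)=l_0(x)+\tfrac{L_0}2\,\mathrm{dist}(x,[0,60]^n)^2,\qquad f_1=l_1+\|\cdot\|_1.$$

Then $l_1$ satisfies (A1) with constant $2L_0$, and $f_1(0)-\inf l_1\le C_2J$ for an absolute $C_2\ge1$.

The function has the following *chain property*. If $\mathrm{supp}\,x\subseteq\{1,\dots,k\}$ with $0\le k<T$, then $\nabla_il_1(x)=0$ for all $i>k+1$. If $i$ starts a block, this holds because the gate of that block is $\Gamma(0)=0$. For the other $i\le T$, it holds because $A$ and $B$ are tridiagonal and $\Gamma'(0)=0$. It is immediate for $i>T$.

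**Proposition 5** *Let $c_1=\min\{0.01,\delta/(5C_1)\}$ and $\omega=c_1/m$. Every $\omega$-critical point $x$ of $f_1$ has $x_T>50$.*

**Proof** Let $u=x_-$. At the non-negative point $x+u$, all entries of $\nabla l_0$ are at most $0.01$. Therefore

$$-\omega\|u\|\le u^T\!\diamond\! f_1(x)=u^T\nabla l_0(x)-L_0\|u\|^2-\|u\|_1\le u^T\nabla l_0(x+u)-\|u\|_1\le-0.99\|u\|_1.$$

So $x\ge0$. If $x_i>60$, then $\nabla_il_0(x)=0$ and $\diamond_if_1(x)\ge1$. Thus $x\in[0,60]^n$.

We show by induction on $j$ that $z_m^j>50$. By the induction hypothesis, $\psi(z^j)$ has coefficient $-1$ in $l_0$. Write $z=z^j$ and $w=\nabla\psi(z)$. The next block affects only the derivative in $z_m$. Its contribution is non-positive, and it vanishes if $z_m\le21$. Criticality therefore gives

$$w_i\le1+\omega\ \text{ for all }i,\qquad w_i\ge1-\omega\ \text{ if }z_i>0\text{ and }(i<m\text{ or }z_m\le21).\tag{16}$$

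There are three cases.

*(a) $N\le20$.* Suppose the last nonzero entry of $z$ has index $i\ge2$. By (15) and (16),

$$w_i=Q_{i,i-1}z_{i-1}+Q_{ii}z_i\ge1-\omega,$$

so $z_{i-1}+z_i\ge1/(2C_1)$. Within the band, the entries of $Q$ decrease by $\delta/m$ when the sum of the indices increases by one. Hence $Q_{i,i-1}$ and all earlier band entries are positive, and

$$w_{i-1}\ge w_i+\frac\delta m(z_{i-1}+z_i)\ge1-\omega+\frac\delta{2C_1m}>1+\omega.$$

This contradicts (16), so $z=te_1$ with $0\le t\le20$. But then

$$w_1\ge\Phi'(t)+(t\zeta(t))'-0.01\ge9/8-0.01,$$

which also contradicts (16).

*(b) $20<N<21$.* Put $y=5z/(4N)$, so that $y^TAy=25/16$ and $\|w-Ay\|\le0.01$. By (16), $(Ay)_i\le1.02$ for all $i$, and $(Ay)_i\ge0.98$ on the support of $y$. It follows that $1.5<\|y\|_1<1.6$.

Let $i$ and $i'$ be the first and last indices of the support. If $i'-i\le2$, then $\|y\|_1$ equals an entry of $Ay$ and is at most $1.02$. Otherwise $\|y\|_1\ge(Ay)_i+(Ay)_{i'}\ge1.96$. Both are impossible.

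*(c) $N\ge21$.* Suppose the first nonzero entry has index $i<m$. Then $w_i\ge1-\omega$, which forces $N<51$, since otherwise $\|w\|\le0.01$. So $\chi(N)=1$, and the band entries of $Q$ now increase by $\delta/m$. Here $w_i=Q_{ii}z_i+Q_{i,i+1}z_{i+1}$. Thus $z_i+z_{i+1}\ge1/(2C_1)$, and $Q_{i,i+1}$ and all later band entries are positive. Consequently,

$$w_{i+1}\ge w_i+\frac\delta m(z_i+z_{i+1})>1+\omega,$$

a contradiction. Hence $z=Ne_m$ and $\Phi'(N)-0.01\le w_m\le1+\omega$. This forces $z_m=N>50$. $\square$

### E.3 Scaling and counting

Let $\nu=L/(4L_0)$, $m=\lfloor c_1\lambda/\epsilon\rfloor$ and $J=\lfloor\nu D_0/(C_2\lambda^2)\rfloor$. For $c$ small enough, $m\ge2$, $J\ge1$ and $4cT_0\le T\le n/2$. Define

$$l(x)=\frac{\lambda^2}\nu\,l_1\Big(\frac{\nu x}\lambda\Big)+\big(\lambda\|x\|_1-r(x)\big).$$

The second term is non-negative and has a $\kappa$-Lipschitz gradient, whose $i$-th entry vanishes when $x_i=0$. Hence $l$ satisfies (A1) with constant $L$, has the chain property, and satisfies $f(0)-\inf l\le D_0$.

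Moreover, $f(x)=(\lambda^2/\nu)f_1(\nu x/\lambda)$ and $\epsilon/\lambda\le\omega$. By Proposition 5, every $\epsilon$-critical point of $f$ has $x_T\ne0$.

Now permute the coordinates uniformly at random. Call a coordinate *discovered* once a nonzero partial derivative has been returned for it. By the chain property, a zero-respecting algorithm discovers the chain in order, and it must discover all $T$ positions.

Condition on the algorithm's random bits and on the locations of the first $k<T$ positions. These determine the history up to the $k$-th discovery. The location of position $k+1$ is uniform among the other $n-k$ coordinates, and the answers do not depend on it until it is probed. So the algorithm probes those coordinates in a fixed order until it hits that location. This takes at least $(n-k+1)/2\ge n/4$ probes in expectation. Summing over $k$ gives at least $nT/4\ge cnT_0$ partial derivatives. $\square$
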